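# Pair and Cancel: A Short Convergence Proof for Wave Synchronous Parallel Training through Pairing of Missing and Extra Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wave Synchronous Parallel (WSP) is the synchronization model of the HetPipe training system. Its convergence theorem bounds the average regret after $T$ updates by $4ML\sqrt{(2s_g+s_l)N/T}$. In this paper, we give a short, self-contained proof of this theorem. We group the staleness error by *pairs* of minibatches. Within a pair, a missing update and an extra update contribute the same inner product with opposite signs, so together they cost no more than the missing update could cost alone. This removes the count of missing and extra updates, the start-up case, and the restriction to large $T$. With the same step sizes, we obtain the bound for every $T\ge1$ and with the constant 3.

## 1 Introduction

Picture a new GPU and an old one training the same model. The new one finishes its seventh minibatch before the old one starts its fifth. An analyst who lists the minibatches by number now sees two errors. The seventh has missed an update from its past, and the fifth has received an update from its future. Yet only one thing has happened: one worker has overtaken another.

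Such executions are allowed in HetPipe [1], where several pipelines share their weights under WSP. The convergence proof of WSP follows that of Stale Synchronous Parallel (SSP) training [2] and pays for the two errors separately. It must therefore answer several questions. How many updates can a minibatch have wrong? How large is the step size of the oldest of them? What happens early in training, when step sizes change quickly? How long must training run before that early cost is absorbed?

In this paper, we add the two errors *before* taking absolute values, after which none of these questions arises. The resulting proof differs from the existing one in three respects. First, it needs only the fact that sufficiently old updates are visible, and no cardinality lemma. Second, it consists of one telescoping sum and one regrouped sum, with no case analysis. Finally, it holds from the first update on and gives a smaller constant. No result from the literature is used in the proof.

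## 2 Background

### 2.1 Wave Synchronous Parallel

In WSP, each of $N$ *virtual workers* keeps up to $s_l\ge1$ minibatches in its pipeline. A group of $s_l$ consecutive minibatches is a *wave*. Workers send their updates to a parameter server once per wave, and a user-chosen integer $d\ge0$ limits how far their clocks may drift apart. The resulting global staleness bound is defined in [1] as
$$s_g=(d+2)s_l-2 .$$
We need only the consequence $s_g\ge s_l-1$. Throughout, we write
$$K=(2s_g+s_l)N .$$

### 2.2 Analysis of Stale Updates

The usual analyses compare the *noisy* weights that a minibatch reads with *reference* weights, which apply all updates in a fixed order.

The proof in [1] descends, through [2], from that of Langford et al. [3]. For each minibatch, it bounds the number and the age of the updates on which the two weights disagree. It charges all of them the largest step size possible, and splits the resulting sum into a start-up part and a remainder. Absorbing the start-up part requires $T>(s_g+s_l)^2N^2$. Table 1 compares this proof with ours.

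Perturbed iterate analysis [4] is a streamlined form of the same comparison, developed for constant step sizes and strongly convex objectives. It estimates the disagreement term by term over a two-sided window. With the window of Lemma 1 below, that means $2K-1$ terms per minibatch. Even if all of them had the current step size, this estimate would give the constant $5-2/K$. That route therefore still needs a finer count and a treatment of the varying step sizes. Pairing leaves $K$ terms per minibatch, all bounded by the step size of that minibatch.

**Table 1: Comparison with the proof in HetPipe**

| | HetPipe [1] | This paper |
|---|---|---|
| Staleness error grouped by | Minibatch | Pair |
| Cardinality lemma | Yes | No |
| Sums to estimate | 3 | 2 |
| Separate start-up case | Yes | No |
| Horizons covered | Large $T$ | All $T\ge1$ |
| Constant | 4 | 3 |

## 3 Model Overview

**Noisy Weights:** Each minibatch reads a weight vector and then computes one update from it. We use two properties of a WSP execution, both part of its definition in [1].

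1. The weights read are the initial weights $w_0$ plus the sum of a finite set of updates that have already been computed.
2. For the $p$-th minibatch of any worker, this set contains the updates of minibatches $1,\dots,p-s_g-1$ of every worker.

Nothing is assumed about which more recent updates are included.

**Numbering the Updates:** The minibatches of all workers are listed once each as $t=1,2,\dots$, by cycling over the workers. Let $p(t)$ be the position of minibatch $t$ within its own worker. We allow any numbering with
$$\bigl|\,p(t)-\lceil t/N\rceil\,\bigr|\le s_l-1. \tag{1}$$
This includes round-robin order, and every order that lists the minibatches wave by wave. The formula printed in [1], $p(t)=\lfloor t/N\rfloor+(t\bmod s_l)$ with indices starting from zero, obeys the same bound. That formula can list a minibatch twice (take $N=1$, $s_l=2$ and $t=1,2$), so we use (1) to cover both its valid cases and its natural corrections. Note that the numbering need not agree with the order of execution.

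## 4 Convergence Analysis

In this section, we state the convergence theorem. Let $u_t$ be the update of minibatch $t$. Put $a_{ti}=1$ if the weights read by minibatch $t$ contain $u_i$, and $a_{ti}=0$ otherwise. In particular, $a_{tt}=0$. The noisy and reference weights are
$$\tilde w_t=w_0+\sum_i a_{ti}u_i,\qquad w_t=w_0+\sum_{i\le t}u_i . \tag{2}$$
The reference sequence is that of [1], up to a shift of the index. For the objective $f=\frac1T\sum_{t=1}^Tf_t$ with minimizer $w^*$, the regret is
$$R[W]=\frac1T\sum_{t=1}^Tf_t(\tilde w_t)-f(w^*).$$

The synchronization model enters only through the following observation.

**Lemma 1.** *If $j\ge i+K$, then $a_{ji}=1$ and $a_{ij}=0$.*

*Proof.* By (1) and $s_g\ge s_l-1$,
$$p(j)-p(i)\ge(2s_g+s_l)-2(s_l-1)\ge s_g+1 .$$
Hence minibatch $j$ reads $u_i$. So $u_i$ is computed before $u_j$, and minibatch $i$ cannot have read $u_j$. ∎

We work under the two assumptions of [1], with $D(w\Vert w')=\frac12\|w-w'\|^2$.

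**Assumption 1 ($L$-Lipschitz components).** Every $f_t$ is convex, and its subgradients $\nabla f_t$ have norm at most $L$, where $L>0$.

**Assumption 2 (Bounded distances).** Any two weight vectors in the analysis satisfy $D(w\Vert w')\le M^2$, where $M>0$.

As in [1], Assumption 2 is applied only to the reference weights and $w^*$. It is printed there with $M$ on the right, but the proof there uses $M^2$. For $M\ge1$ the printed form implies ours. For small $M$ the printed form would make the theorem false (Remark 2 in Appendix A).

**Theorem 1.** *Let $u_t=-\eta_t\nabla f_t(\tilde w_t)$, where $\eta_t=\sigma/\sqrt t$ and $\sigma=M/(L\sqrt{(2s_g+s_l)N})$. Under Assumptions 1 and 2, for every $T\ge1$,*
$$R[W]\le 3ML\sqrt{\frac{(2s_g+s_l)N}{T}} .$$

This implies Theorem 1 of [1], which has 4 in place of 3. The full proof is in Appendix A.

The idea is as follows. Take two minibatches $i<j$ with gradients $g_i$ and $g_j$. If $j$ misses $u_i$, the staleness error contains $+\eta_i\langle g_i,g_j\rangle$. If $i$ reads $u_j$, it contains $-\eta_j\langle g_i,g_j\rangle$. The total coefficient is thus one of
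$$0,\qquad \eta_i,\qquad -\eta_j,\qquad \eta_i-\eta_j ,$$
and each of these is at most $\eta_i$ in absolute value.

## 5 Related Work

The closest earlier proofs are those of Langford et al. [3], Ho et al. [2] and Park et al. [1], discussed in Section 2.2. From them we take the reference sequence and the expansion of the staleness error into inner products of gradients. Splitting regret into an undelayed term and a drift term is standard. It underlies the reductions of Joulani et al. [7] and Ryabchenko et al. [8], and the analysis of Mania et al. [4] has the same shape. The reductions concern a single learner that processes feedback in arrival order, whereas WSP workers may hold incomparable sets of updates.

Our bound on the undelayed term is Zinkevich's telescoping argument [9]. Evaluating it at the weights *after* each update is the familiar look-ahead device, as in the be-the-leader argument of Kalai and Vempala [10].

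Two works anticipate parts of our treatment of the drift. McMahan and Streeter [5] charge cross terms to the step size of the earlier update, in a model where every read is a prefix of the update sequence. Hsieh et al. [6] allow arbitrary sets of past gradients and describe the cost of delay through pairs of gradients. They analyze dual averaging, along orders compatible with the dependencies. In both settings, no update is read from the future of the chosen order. In WSP the step sizes are tied to an order in which this does happen. Our contribution is the observation that these extra updates can be merged with the missing ones at no additional cost, and the short proof that results.

## 6 Conclusion

We proved the WSP regret bound by collecting the staleness error over pairs of minibatches. Missing and extra updates enter with opposite signs, so each pair is paid for once, at the step size of its earlier member. The bound then follows for all horizons, with the constant 3.

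## A Appendix

**Theorem 1.** *Let $u_t=-\eta_tg_t$, where $g_t=\nabla f_t(\tilde w_t)$, $\eta_t=\sigma/\sqrt t$, $\sigma=M/(L\sqrt K)$ and $K=(2s_g+s_l)N$. Under Assumptions 1 and 2, $R[W]\le3ML\sqrt{K/T}$ for every $T\ge1$.*

*Proof.* By convexity,
$$T\cdot R[W]\le\underbrace{\sum_{t=1}^T\langle g_t,w_t-w^*\rangle}_{A}+\underbrace{\sum_{t=1}^T\langle g_t,\tilde w_t-w_t\rangle}_{B}.$$

For $A$, put $h_t=M^2-D(w_t\Vert w^*)\in[0,M^2]$. Since $w_{t-1}=w_t+\eta_tg_t$, expanding the square gives $h_t-h_{t-1}\ge\eta_t\langle g_t,w_t-w^*\rangle$. Therefore
$$\sigma A\le\sum_{t=1}^T\sqrt t\,(h_t-h_{t-1})\le\sum_{t=1}^T\bigl(\sqrt t\,h_t-\sqrt{t-1}\,h_{t-1}\bigr)\le M^2\sqrt T. \tag{3}$$

For $B$, equation (2) gives
$$\tilde w_t-w_t=\sum_{i\le t}(1-a_{ti})\,\eta_ig_i-\sum_{j>t}a_{tj}\,\eta_jg_j .$$
Collecting the terms of $B$ that belong to the same pair $i\le j$, we get
$$B=\sum_{i=1}^T\sum_{j\ge i}c_{ij}\langle g_i,g_j\rangle,\qquad c_{ij}=\eta_i(1-a_{ji})\mathbf 1_{\{j\le T\}}-\eta_ja_{ij}.$$
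Here $j$ may exceed $T$ if training continues past the horizon. Each $c_{ij}$ is a difference of two numbers in $[0,\eta_i]$, so $|c_{ij}|\le\eta_i$. By Lemma 1, $c_{ij}=0$ for $j\ge i+K$. Using $\sum_{i=1}^T i^{-1/2}\le2\sqrt T$, we obtain
$$B\le KL^2\sum_{i=1}^T\eta_i\le2\sigma KL^2\sqrt T. \tag{4}$$

Combining (3) and (4),
$$T\cdot R[W]\le\Bigl(\frac{M^2}{\sigma}+2\sigma KL^2\Bigr)\sqrt T=3ML\sqrt{KT}. \qquad ∎$$

The following remarks are not needed for the proof.

**Remark 1 (Round-robin order).** If $p(t)=\lceil t/N\rceil$, Lemma 1 already holds for $j\ge i+(s_g+1)N$. When the pipeline is in use, that is, $s_l\ge2$, we have $(s_g+1)N\le K/2$. The bound (4) is then halved, and the constant in Theorem 1 becomes 2.

**Remark 2 (The square in Assumption 2).** With only $D\le M$, the bound of [1] fails for arbitrarily large $T$. Work on the real line with $N=s_l=L=1$, $s_g=0$, $M=1/32$, $w_0=1/4$ and $T=k^2$, where $k\ge2$. Let $f_t(w)=|w|$ for the last $k$ steps, and $f_t=0$ before them. Each of the last $k$ steps has $\eta_t\le1/(16k)$, so all iterates lie in $[3/16,1/4]$, while $w^*=0$. Thus $D\le1/32=M$ throughout, but
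$$T\cdot R[W]\ge \frac{3k}{16}>\frac k8=4ML\sqrt{KT}.$$
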